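# Adaptive lasso and Dantzig selector for spatial point processes: the critical number of informative covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many informative covariates a log-linear intensity can contain if the oracle property is to hold. Let $\mu_n$ be the expected number of points in a window of $\mathbb R^d$, and suppose that the correlations of the process, otherwise unknown, have integrated tails of order $r^{-\alpha}$. The critical number is $\mu_n^{\kappa^*}$, where $\kappa^*=(d+2\alpha)/(2d+2\alpha)$. Below this exponent, corrected versions of the adaptive lasso and Dantzig selector recover the true model and have the oracle normal limit, with data-driven weights and polynomially many candidate covariates. Above it, no estimator is even $\sqrt{\mu_n}$-consistent for the intercept. The available theorem for these two procedures reaches the exponents $1/5$ and $1/7$.

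## 1. Introduction

The effect of covariates $\mathbf z(u)=\{z_1(u),\dots,z_p(u)\}^\top$ on a point pattern is usually described through the intensity
$$\rho(u;\beta)=\exp\{\beta^\top \mathbf z(u)\},\qquad u\in D\subset\mathbb R^d. \tag{1}$$
The Poisson likelihood estimates $\beta$ without any model for the interaction between points [15]. Its penalized versions also select covariates [4].

Choiruddin, Coeurjolly and Letué [5] let the number $p_n$ of covariates and the number $s_n$ of informative ones grow with the expected number of points $\mu_n$. They prove the oracle property, that is, sparsity together with asymptotic normality, for two procedures. The adaptive lasso (AL) requires $\max(p_n^4,s_n^2p_n^3)=o(\mu_n)$, and the adaptive linearized Dantzig selector (ALDS) requires $s_n^3p_n^4=o(\mu_n)$. Thus $s_n=o(\mu_n^{1/5})$ and $s_n=o(\mu_n^{1/7})$ respectively, and the weights are deterministic. Coeurjolly, Ba and Choiruddin [6] obtain consistency and sparsity with random weights when $p_n^4=o(\mu_n)$.

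More is known for $n$ independent observations. Fan and Lv [9] reach $s=o(n^{1/3})$ in penalized generalized linear models. Maximum likelihood can have a non-negligible bias in dimension $n^{1/2}$ [13], and the jackknife works up to about $n^{2/3}$ [12]. Higher-order corrections go further for smooth functionals [3, 11]. These corrections use independence and bounds on the derivatives of the functional. Here the points are dependent, and the second derivative of the map from the normalized mean of $\sum_u\mathbf z(u)$ to $\beta$ can have norm of order $\sqrt{s_n}$.

We show that the true limit on $s_n$ is set by the decay of the correlations. Theorem 4.1 gives the oracle property for corrected AL and ALDS estimators when $s_n\le\mu_n^\kappa$ and $\kappa<\kappa^*$. Theorem 4.2 shows that every estimator fails when $\kappa>\kappa^*$. The exponent $\kappa^*$ equals $1/2$ for merely integrable correlations and tends to $1$ as they decay faster. Theorem 4.1 uses cumulants of all orders. Under the second-order assumptions of [5] alone, Proposition 4.3 extends the theorem of [5], for the original estimators, to $s_n=o(\mu_n^{1/3})$.

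## 2. Background and framework

We observe a simple point process $\mathbf X_n$ in a bounded window $D_n$. Its intensity is $\rho=\rho(\cdot;\beta_0)$, where $\beta_0=(\beta_{01}^\top,\mathbf 0^\top)^\top\in\mathbb R^{p_n}$ and $\beta_{01}$ has $s_n\ge1$ non-zero entries. The index $n$ is usually dropped. The subscripts $1$ and $2$ denote the blocks of informative and non-informative coordinates. We put $\mu=\int_D\rho$ and $\bar\rho=\mu/|D|$.

The factorial cumulant densities $\gamma_k$ are the symmetric functions determined from the product densities by $\rho^{(k)}(u_1,\dots,u_k)=\sum_\pi\prod_{I\in\pi}\gamma_{|I|}(u_I)$, where $\pi$ runs over the partitions of $\{1,\dots,k\}$. Thus $\gamma_1=\rho$ and $\gamma_2(u,u')=\rho(u)\rho(u')\{g(u,u')-1\}$, where $g$ is the pair correlation function. For bounded functions $h_i$ on $D$ (see [7, Chapter 5]),
$$\operatorname{cum}\Big\{\sum_{u\in \mathbf X\cap D}h_1(u),\dots,\sum_{u\in \mathbf X\cap D}h_l(u)\Big\}=\sum_\pi\int_{D^{|\pi|}}\prod_{i=1}^lh_i(u_{\pi(i)})\,\gamma_{|\pi|}(\mathbf u)\,\mathrm d\mathbf u. \tag{2}$$
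Here $\pi$ runs over the partitions of $\{1,\dots,l\}$, and $\pi(i)$ is the index of the block containing $i$.

For $E\subset D$, write $\langle h,h'\rangle_E=|E|^{-1}\int_Ehh'$ and $\|h\|_E^2=\langle h,h\rangle_E$. Vectors and tensors carry the Euclidean norm, and matrices the spectral norm.

## 3. Methodologies

### 3.1. Standard methodology

The Poisson log-likelihood is $\ell(\beta)=\sum_{u\in\mathbf X\cap D}\beta^\top\mathbf z(u)-\int_D\rho(u;\beta)\,\mathrm du$. Let $\mathbf U(\beta)$ be its gradient and $\mathbf A(\beta)=\int_D\mathbf z\mathbf z^\top\rho(\cdot;\beta)$. We write $\mathbf U=\mathbf U(\beta_0)$, $\mathbf A=\mathbf A(\beta_0)$ and $\mathbf B=\operatorname{Var}\mathbf U$.

Given weights $\lambda_j\ge0$, the AL estimator [17, 5] maximizes $\ell(\beta)/\mu-\sum_j\lambda_j|\beta_j|$. An affine score $\mathbf V(\beta)=\mathbf V(\mathbf 0)-\mathbf M\beta$, with $\mathbf M$ symmetric and positive semi-definite, defines a lasso problem and a Dantzig problem [2, 8]:
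$$\min_\beta\ \tfrac12\beta^\top\mathbf M\beta-\beta^\top\mathbf V(\mathbf 0)+\sum_j\lambda_j|\beta_j|, \tag{3}$$
$$\min_\beta\ \sum_j\lambda_j|\beta_j|\quad\text{subject to}\quad|V_j(\beta)|\le\lambda_j,\quad j\le p. \tag{4}$$
The ALDS estimator of [5] solves (4) with $\mu\mathbf V(\beta)=\mathbf U(\tilde\beta)+\mathbf A(\tilde\beta)(\tilde\beta-\beta)$, where $\tilde\beta$ is an initial estimate. We shall add to this score an estimate of the Taylor terms that it omits.

### 3.2. Splitting the window

Fix $\kappa\in(0,1)$, $\delta>0$ and a truncation level $L=L_n\ge0$. Set
$$t=\mu^{-\delta},\qquad \bar s=\mu^\kappa,\qquad J=\lceil2/\delta\rceil,\qquad\lambda=t^{-2}\mu^{-1/2},\qquad\tau=\lambda/t .$$
Take the complete rooted tree of height $J$ in which each node $v$ other than a leaf has $J+1$ children $v0,\dots,vJ$. This tree does not depend on $n$.

Tile $\mathbb R^d$ by a grid of cubes of volume $t^7|D|/\bar s$. Label the cubes with nodes, independently of each other and of $\mathbf X$. Each non-root node has probability $t^2$ and the root has the remaining probability, which is positive for large $n$. Keep a cube if all its $3^d-1$ neighbours carry the root label. The *fold* $E_v$ is the part of $D$ covered by kept cubes with label $v$. Distinct folds are at least one side length apart.

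Put $f_\beta=\beta^\top\mathbf z-\log\bar\rho$, $f=f_{\beta_0}$, and
$$\mathbf T_v=\frac1{\bar\rho|E_v|}\sum_{u\in\mathbf X\cap E_v}\mathbf z(u).$$
Given the labels, $\mathbb E\mathbf T_v=\langle\mathbf z,e^f\rangle_{E_v}$.

### 3.3. Preliminary estimators

Let $G$ be the $C^1$ function that equals $e^x$ on $[-L-1,L+1]$ and is affine on either side. Let $[x]_t$ be the projection of $x$ on $[-t,t]$, and put
$$\omega(x)=e^x-1-x,\qquad\Omega(y_1,\dots,y_J)=\sum_{k=2}^J\frac{y_1\cdots y_k}{k!}.$$
For $\mathbf x=(x_0,\dots,x_J)$, let $\Omega_t(\mathbf x)=\Omega([x_1-x_0]_t,\dots,[x_J-x_0]_t)$, and define
$$\begin{aligned}\Gamma_{\rm lin}(x;\mathbf x)&=G'(x_0)\{1+x-x_0+\Omega_t(\mathbf x)\},\\ \Gamma(x;\mathbf x)&=G(x)-G'(x_0)\{\omega([x-x_0]_t)-\Omega_t(\mathbf x)\}.\end{aligned}$$
When all arguments are close, both functions expand $e^x$ around $x_0$, with each higher power replaced by a product of separate estimates. This use of products follows Koltchinskii and Li [11]. The form of $\Gamma$ makes it insensitive to $\mathbf x$ everywhere, including at locations where the estimates are poor.

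We define estimators $\tilde\beta^v$ from the leaves upwards. Write $\tilde{\mathbf f}_v=(f_{\tilde\beta^{v0}},\dots,f_{\tilde\beta^{vJ}})$. If $v$ is neither a leaf nor the root, $\tilde\beta^v$ minimizes
$$\Big\langle1,\int_0^{f_\beta}\Gamma(x;\tilde{\mathbf f}_v)\,\mathrm dx\Big\rangle_{E_v}-\beta^\top\mathbf T_v+\lambda\sum_j\mathbf 1(|\tilde\beta^{v0}_j|\le\tau)\,|\beta_j|. \tag{5}$$
At a leaf, $\Gamma$ is replaced by $G$ and the penalty by $\lambda\|\beta\|_1$. If there is no minimizer, set $\tilde\beta^v=\mathbf 0$. The reweighting in (5) is Zhang's multi-stage relaxation [16].

### 3.4. Corrected adaptive lasso and Dantzig selector

At the root $o$, define the affine score
$$\mathbf V(\beta)=\mathbf T_o-\langle\mathbf z,\Gamma_{\rm lin}(f_\beta;\tilde{\mathbf f}_o)\rangle_{E_o}. \tag{6}$$
The *corrected AL* and *corrected ALDS* estimators solve (3) and (4) with this score. The weights may be random. One choice is
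$$\lambda_j=\lambda\min\{1,(\tau/|\tilde\beta_j^{o0}|)^\nu\},\qquad\nu\ge1/(2\delta)\text{ fixed}. \tag{7}$$

## 4. Asymptotic results

Let $a_n=\max_{j\le s}\lambda_j$ and $b_n=\min_{j>s}\lambda_j$, with $b_n=\infty$ if $p=s$. For $\Delta\in\mathbb R^p$, define the norm
$$|\!|\!|\Delta|\!|\!|=\|\mathbf z^\top\Delta\|_D+(t/\bar s)^{1/2}\|\Delta\|_1 .$$
We use the following conditions, whose constants do not depend on $n$.

- **(C.1)** The intensity has the form (1), $\mu\to\infty$, and $\sup_{j,u}|z_j(u)|\le K$.
- **(C.2)** The smallest eigenvalue of $\mathbf A_{11}/\mu$ is bounded away from zero.
- **(C.3)** $\int_{D^2}|\gamma_2|=O(\mu)$.
- **(C.4)** For some $\alpha\ge0$ and all $k\ge2$, $r\ge0$ and $u_1\in D$,
$$\int_{D^{k-1}}\mathbf 1\{\bar\rho^{1/d}\operatorname{diam}(u_1,\dots,u_k)\ge r\}\,|\gamma_k(u_1,\dots,u_k)|\,\mathrm du_2\cdots\mathrm du_k\le\frac{C_k\,\bar\rho}{(1+r)^\alpha}.$$
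- **(C.5)** $\sup_D|f|\le L$ and $L=o(\log\mu)$.
- **(C.6)** $s\le\mu^\kappa$ and $\log p=O(\log\mu)$.
- **(C.7)** $\|\Delta\|\le C|\!|\!|\Delta|\!|\!|$ for all $\Delta$, and $\min_{j\le s}|\beta_{0j}|\ge\mu^{-1/2+4\delta}$.
- **(C.8)** $e^{2L}a_n\sqrt{s\mu}\to0$ in probability, and $\mathrm P(b_n\ge\lambda)\to1$.

Conditions (C.1)–(C.3) come from [5]. There, (C.2) is deduced from a pointwise lower bound on $|\phi^\top\mathbf z(u)|$ over unit vectors $\phi$. That bound cannot hold when $p\ge2$, so we assume its consequence directly.

Condition (C.4) is a quantitative form of Brillinger mixing, and it implies (C.3). Poisson processes satisfy it for every $\alpha$. On growing windows with bounded intensity and $\bar\rho\asymp1$, it holds for Neyman–Scott processes whose dispersal kernel has mass $O(r^{-\alpha})$ outside the ball of radius $r$. It also holds for log-Gaussian Cox and determinantal processes whose covariance or kernel is $O\{(1+r)^{-d-\alpha}\}$ at distance $r$, with $\alpha>0$. In each case $|\gamma_k|$ is bounded by a finite sum of products along the edges of a tree, and a large diameter forces one long edge. For Neyman–Scott processes the tree is a star whose centre is integrated out.

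The first part of (C.7) is a restricted eigenvalue condition. It holds if the eigenvalues of $\langle\mathbf z,\mathbf z^\top\rangle_D$ are bounded away from zero. No incoherence or spatial regularity of the covariates is assumed. Since $\delta$ may be arbitrarily small, the second part allows signals close to the noise level $\mu^{-1/2}$.

Define
$$\kappa^*=\frac{d+2\alpha}{2d+2\alpha},\qquad\text{so that}\qquad(1-\kappa^*)(1+\alpha/d)=\tfrac12 .$$

**Theorem 4.1.** *Let $\kappa<\kappa^*$ and $0<\delta\le(\kappa^*-\kappa)/8$, and assume (C.1)–(C.7). Then the weights (7) satisfy (C.8). For any weights satisfying (C.8), the corrected AL and ALDS estimators exist with probability tending to one, and any choice $\hat\beta$ of either has the following properties.*

*(i) Consistency: $\|\hat\beta-\beta_0\|=O_{\rm P}(\sqrt{s/\mu})$.*

*(ii) Sparsity: $\mathrm P(\hat\beta_2=\mathbf 0)\to1$. Moreover, with probability tending to one, no entry of $\hat\beta_1$ vanishes.*

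*(iii) Asymptotic normality: for any sequence $\phi\in\mathbb R^s\setminus\{0\}$,*
$$\phi^\top\mathbf A_{11}(\hat\beta_1-\beta_{01})=\phi^\top\mathbf U_1+o_{\rm P}\{(\phi^\top\mathbf A_{11}\phi)^{1/2}\}.$$
*If $\phi^\top\mathbf A_{11}\phi=O(\sigma_\phi^2)$, where $\sigma_\phi^2=\phi^\top\mathbf B_{11}\phi$, then*
$$\sigma_\phi^{-1}\phi^\top\mathbf A_{11}(\hat\beta_1-\beta_{01})\xrightarrow{d}\mathcal N(0,1).$$

The limit in (iii) is the one in [5], so splitting the window costs no asymptotic efficiency. The central limit theorem for the score, which is assumed in [5], is proved here. The requirement on $\phi$ is automatic for Poisson and Cox processes, since $\mathbf B\succeq\mathbf A$. For Thomas processes every $\kappa<1$ is allowed. For planar clusters with a Cauchy kernel, $\alpha=1$ and every $\kappa<2/3$ is allowed.

The exponent cannot be increased, even if the informative covariates are known.

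**Theorem 4.2.** *Let $\alpha\ge0$, $\kappa\in(\kappa^*,1)$ and $0<\delta<(1-\kappa)/8$. There are windows, covariates including an intercept, and families $\mathcal P_n$ of Poisson and Cox laws that satisfy (C.1)–(C.7) uniformly, with $L$ constant and $p=s\asymp\mu^\kappa$, for which the following holds. If $\iota(P)$ is the intercept of $P$, then for some $c>0$,*
$$\liminf_n\ \inf_{\hat\iota}\ \sup_{P\in\mathcal P_n}P\big\{|\hat\iota-\iota(P)|\ge c\,(s/\mu)^{1+\alpha/d}\big\}\ge\tfrac12 ,$$
*where the infimum is over all estimators, randomized or not.*

Here $\sqrt\mu\,(s/\mu)^{1+\alpha/d}\to\infty$. Property (iii) with $\phi=\mathbf A^{-1}(1,0,\dots,0)^\top$ would give an error $O_{\rm P}(\mu^{-1/2})$ for the intercept. Hence no estimator has that property throughout $\mathcal P_n$.

Some correction is necessary in Theorem 4.1. The original AL estimator can violate (iii) for every $\kappa>1/2$, even for a Poisson process (Appendix C). For the original estimators we have the following result.

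**Proposition 4.3.** *Assume (C.1)–(C.3) and $s^3/\mu\to0$. Assume that $a_n\sqrt{s\mu}\to0$ and $b_n\sqrt{\mu/p}\to\infty$ in probability. For the ALDS, assume also that $\tilde h=\mathbf z^\top(\tilde\beta-\beta_0)$ satisfies $\|\tilde h\|_\infty=o_{\rm P}(1)$ and $\int_D\tilde h^2\rho=o_{\rm P}(\sqrt{\mu/s})$. Then, with probability tending to one, the original AL and ALDS estimators exist and satisfy $\hat\beta_2=\mathbf 0$. Moreover,*
$$\|\hat\beta-\beta_0\|=O_{\rm P}(\sqrt{s/\mu}),\qquad\|\mathbf A_{11}(\hat\beta_1-\beta_{01})-\mathbf U_1\|=o_{\rm P}(\sqrt\mu).$$

The hypotheses of [5] imply these. In particular, its initial estimate has $\|\tilde h\|_\infty=O_{\rm P}(p/\sqrt\mu)$, which suffices when $sp^4=o(\mu)$. That paper also assumes $\sigma_\phi^2\ge c\mu\|\phi\|^2$ and a central limit theorem for $\phi^\top\mathbf U_1$, and under these assumptions the last display gives asymptotic normality.

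## 5. Computational considerations

The corrected estimators require a fixed number of convex problems (5), followed by one quadratic or linear program. The pair correlation function is never estimated.

The construction uses $\mu$ only through its order of magnitude. The proofs are unchanged if Section 3 uses a deterministic sequence within a constant factor of $\mu$, with $L$ increased by a constant. By (C.3), the power of two nearest to the observed number of points is one of two such sequences with probability tending to one. It may therefore replace $\mu$.

The number of folds grows very quickly as $\delta$ decreases. The construction identifies what is attainable, and we make no claim about its performance at realistic sample sizes.

## 6. Discussion

A model with $s$ covariates can resolve regions containing about $\mu/s$ points. Clustering at shorter range can be separated from the trend by splitting the window. Clustering at that range can be mistaken for trend, and it can shift the intercept by an amount of order $(s/\mu)^{1+\alpha/d}$. The critical exponent is where this shift reaches $\mu^{-1/2}$.

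The optimality is over the class defined by (C.4), so a correct parametric model for the dependence may allow more covariates. We have not settled the boundary case $\kappa=\kappa^*$, nor the choice of $\kappa$ and $\delta$ from the data.

## Appendix A. Additional notation and auxiliary lemmas

In Appendices A and B we assume (C.1)–(C.7) and $\kappa+8\delta\le\kappa^*$, and $n$ is large. Put
$$\Lambda=e^{L+1}=\mu^{o(1)},\qquad\sigma=t^{-1}\mu^{-1/2},\qquad\varepsilon=\sigma\sqrt{\bar s},\qquad c_\times=(\mu t^7/\bar s)^{-\alpha/d}.$$
Since $\bar s\le t^8\mu^{\kappa^*}$,
$$\varepsilon\le t^3,\qquad\sigma\varepsilon\le t^2\mu^{-1/2},\qquad c_\times\varepsilon^2=t^{-2-7\alpha/d}(\bar s/\mu)^{1+\alpha/d}\le t^6\mu^{-1/2}. \tag{8}$$

We write $Z\prec r$ if $(\mathbb E\|Z\|^q)^{1/q}=O(\mu^cr)$ for all $q\ge1$ and $c>0$, uniformly in any parameters of $Z$. This relation is preserved by finite sums, finite products and averaging over $u$. By Markov's inequality, $\mu^{O(1)}$ such variables are simultaneously at most $\mu^cr$ outside an event whose probability is smaller than any power of $1/\mu$.

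Let $\Sigma=\langle\mathbf z_1,\mathbf z_1^\top\rangle_D$. If $\Delta_2=\mathbf 0$, then (C.7) gives $(t/\bar s)^{1/2}\|\Delta\|_1\le C\sqrt t\,|\!|\!|\Delta|\!|\!|$, and so $|\!|\!|\Delta|\!|\!|\le2\|\mathbf z^\top\Delta\|_D$. Thus $\|\Sigma^{-1}\|\le C$. The standardized covariates $\mathbf y=\Sigma^{-1/2}\mathbf z_1$ satisfy $\|\mathbf y(u)\|\le C\sqrt{\bar s}$.

**Lemma A.1.** *With probability tending to one over the labels, $|E_o|/|D|=1-O(t)$, $|E_v|\asymp t^2|D|$ for $v\ne o$, and every fold $E$ satisfies*
$$\big|\|\mathbf z^\top\Delta\|_E^2-\|\mathbf z^\top\Delta\|_D^2\big|\le t\,|\!|\!|\Delta|\!|\!|^2\quad\text{for all }\Delta. \tag{9}$$
*In particular, $\langle\mathbf y,\mathbf y^\top\rangle_E=\mathbf I+O(t)$.*

*Proof.* We adapt the argument of Rudelson and Vershynin [14]. Let $I_i$ indicate that the cube $C_i$ is kept and has label $v$. The $I_i$ have a common mean $q$, with $q\asymp t^2$ if $v\ne o$ and $q=1-O(t^2)$ if $v=o$. They are independent within each of the $3^d$ classes of grid positions modulo $3$.

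Put $\pi_i=|C_i\cap D|/|D|\le t^7/\bar s$. The variance of $|E_v|/|D|=\sum_iI_i\pi_i$ is $O(qt^7)$, so $|E_v|/|D|=q\{1+o_{\rm P}(t)\}$.

Let $\|\Delta\|_{(i)}^2=|D|^{-1}\int_{C_i\cap D}(\mathbf z^\top\Delta)^2$, which is at most $K^2\pi_i\|\Delta\|_1^2$. The set $\mathcal B=\{|\!|\!|\Delta|\!|\!|\le1\}$ lies in the $\ell_1$ ball of radius $(\bar s/t)^{1/2}$. Its radius for the seminorm $\max_i\|\cdot\|_{(i)}$ is therefore at most $r=Kt^3$.

Each $\Delta\in\mathcal B$ is the mean of a random vertex of that $\ell_1$ ball. Let $\bar\Delta$ be the average of $l$ independent copies of this vertex. Symmetrization and the Khintchine–Kahane inequality, with exponent $k=\log\mu$, give
$$\mathbb E\max_i\|\bar\Delta-\Delta\|_{(i)}\le C\Big(\frac{k\bar s}{tl}\Big)^{1/2}\Big(\sum_i\pi_i^{k/2}\Big)^{1/k}\le Cr\sqrt{\frac{\log\mu}l}.$$
There are at most $(2p)^l$ such averages. The covering numbers of $\mathcal B$ therefore satisfy $\log N(x)\le C(r/x)^2\log^2\mu$ for $x\le r$. A volume comparison also gives $\log N(x)\le p\log(1+2r/x)$. Splitting the integral at $r/p$ yields $\int_0^r\sqrt{\log N(x)}\,\mathrm dx\le Cr\log^2\mu$.

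Let $Z=\sup_{\mathcal B}\big|\sum_i(I_i-q)\|\Delta\|_{(i)}^2\big|$, where the sum is over one class. Given the $I_i$, the symmetrized process is sub-Gaussian for the distance $2(q+Z)^{1/2}\max_i\|\Delta-\Delta'\|_{(i)}$. Dudley's inequality gives
$$\mathbb EZ\le Ct^3\log^2\mu\,(q+\mathbb EZ)^{1/2},$$
so $\mathbb EZ=o(qt)$. Summing over the classes and dividing by $|E_v|/|D|$ proves (9). ∎

From now on we condition on labels with these properties. All bounds are uniform over such labels.

**Lemma A.2.** *For bounded $h$ and $l\ge2$, the $l$th cumulant of $\sum_{u\in\mathbf X\cap D}h(u)$ is at most $C_l\Lambda\mu\|h\|_D^2\|h\|_\infty^{l-2}$ in absolute value. Consequently,*
$$\sum_{u\in\mathbf X\cap D}h(u)-\int_Dh\rho\prec\sqrt\mu\,\|h\|_D+\|h\|_\infty .$$

*Proof.* In (2), bound $\prod_i|h(u_{\pi(i)})|$ by $\sum_i|h(u_{\pi(i)})|^l$. Integrate out the other variables using (C.4) with $r=0$. For the partition with one block, use $\rho\le\Lambda\bar\rho$. The second claim follows because central moments are sums of products of cumulants of order at least two. ∎

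For a vector-valued or tensor-valued function $\mathbf F$, put $\|\mathbf F\|_{E,*}=\sup_{\|\mathbf c\|=1}\|\mathbf c^\top\mathbf F\|_E$. Then $\|\langle h,\mathbf F\rangle_E\|\le\|h\|_E\|\mathbf F\|_{E,*}$, and $\|\mathbf y\|_{E,*}\le2$ on every fold.

**Lemma A.3.** *Let $r$ and $r'$ be fixed powers of $\mu$. If $\|\mathbf F\|_{E,*}\prec r$, $\mathbf F(u)\prec\mu^{O(1)}$ and $\mathbf F'(u)\prec r'$, then $\|\mathbf F\otimes\mathbf F'\|_{E,*}\prec rr'$. No independence is needed.*

*Proof.* View a unit tensor $T$ as an array with columns $T_i$. Then $\langle T,\mathbf F\otimes\mathbf F'\rangle^2\le\|\mathbf F'\|^2\sum_i(T_i^\top\mathbf F)^2$. Hence, for $c>0$,
$$\|\mathbf F\otimes\mathbf F'\|_{E,*}\le\mu^cr'\|\mathbf F\|_{E,*}+\big\|\,\|\mathbf F\|\,\|\mathbf F'\|\,\mathbf 1(\|\mathbf F'\|>\mu^cr')\big\|_E .$$
Every moment of the last term is smaller than any power of $1/\mu$. ∎

**Lemma A.4.** *(a) The map $x\mapsto\Gamma(x;\mathbf x)$ is Lipschitz, with derivative at least $1/(2\Lambda)$ almost everywhere.*

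*(b) $|\Gamma(x;\mathbf x)-\Gamma(x;\mathbf x')|\le C\Lambda t\|\mathbf x-\mathbf x'\|_1$. The same holds for $\Gamma_{\rm lin}$ with $1+|x-x_0|$ in place of $t$.*

*(c) If $x,x_0,\dots,x_J$ are all within $t/2$ of one point of $[-L,L]$, both functions equal $e^{x_0}\{1+x-x_0+\Omega(x_1-x_0,\dots,x_J-x_0)\}$.*

*Proof.* We have $\Lambda^{-1}\le G'\le\Lambda$, and $\log G'$ is $1$-Lipschitz. The derivative in (a) is $G'(x)$ if $|x-x_0|>t$. If $|x-x_0|<t$, it is at least $G'(x_0)(e^{-t}-e^t+1)\ge G'(x_0)/2$.

The expression in braces in $\Gamma$ is $O(t^2)$ and is $O(t)$-Lipschitz in $\mathbf x$. The one in $\Gamma_{\rm lin}$ is $O(1+|x-x_0|)$ and is $O(1)$-Lipschitz. This gives (b). In (c) no truncation is active. ∎

The last lemma is deterministic and treats (3) and (4) together.

**Lemma A.5.** *Let $\mathbf M_{11}$ be invertible, and put $c_M^2=\|\mathbf M_{11}^{-1}\|\max_jM_{jj}$. Suppose that $\beta^*_2=\mathbf 0$ and*
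$$\|\mathbf V_2(\beta^*)\|_\infty+c_M\{\|\mathbf V_1(\beta^*)\|+a_n\sqrt s\}<b_n .$$
*Then (3) and (4) have solutions. Every solution satisfies $\hat\beta_2=\mathbf 0$ and $\|\mathbf M_{11}(\hat\beta_1-\beta_1^*)-\mathbf V_1(\beta^*)\|\le a_n\sqrt s$.*

*Proof.* Each column $\mathbf m_j$ of $\mathbf M_{12}$ satisfies $\mathbf m_j^\top\mathbf M_{11}^{-1}\mathbf m_j\le M_{jj}$, so $\|\mathbf M_{11}^{-1}\mathbf m_j\|\le c_M$. If $\beta_2=\mathbf 0$ and $|V_j(\beta)|\le\lambda_j$ for all $j\le s$, then
$$\|\mathbf V_2(\beta)\|_\infty=\big\|\mathbf V_2(\beta^*)+\mathbf M_{21}\mathbf M_{11}^{-1}\{\mathbf V_1(\beta)-\mathbf V_1(\beta^*)\}\big\|_\infty<b_n. \tag{10}$$

This applies to the minimizer $\check\beta$ of (3) restricted to $\beta_2=\mathbf 0$. By convexity, the objective at any $\beta$ exceeds its value at $\check\beta$ by at least $\sum_{j>s}\{\lambda_j-|V_j(\check\beta)|\}|\beta_j|$. So $\check\beta$ is the unique solution of (3). It is feasible for the linear program (4), which therefore has a solution $\hat\beta$.

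Define $\beta'$ by $\beta_1'=\hat\beta_1+\mathbf M_{11}^{-1}\mathbf M_{12}\hat\beta_2$ and $\beta'_2=\mathbf 0$. Then $\mathbf V_1(\beta')=\mathbf V_1(\hat\beta)$, so $\beta'$ is feasible by (10). Its objective exceeds that of $\hat\beta$ by at most $(c_Ma_n\sqrt s-b_n)\|\hat\beta_2\|_1$. This forces $\hat\beta_2=\mathbf 0$. For both problems, the final claim restates $\|\mathbf V_1(\hat\beta)\|\le a_n\sqrt s$. ∎

## Appendix B. Proof of Theorem 4.1

We construct polynomials in the noise that nearly solve the estimating equations. We bound them first for independent folds and then under the true law. Finally we show that the estimators approach them along the tree.

### B.1. A polynomial approximation

Let $\xi_v=\Sigma^{-1/2}(\mathbf T_v-\mathbb E\mathbf T_v)_1$, and stack these vectors into $\xi\in\mathbb R^N$, where $N\le C\bar s$. By Lemma A.2, $\mathbf c^\top\xi_v\prec\sigma$ for unit vectors $\mathbf c$.

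We define vectors $\theta_v$ and fields $\eta_v=\mathbf y^\top\theta_v$ recursively, with $\theta_v=\mathbf 0$ at the leaves. At any other node, including the root, write $E=E_v$ and $\eta_i=\eta_{vi}$, and put
$$\mathbf H=\langle\mathbf y,e^f\mathbf y^\top\rangle_E,\qquad w=e^f\sum_{k=1}^J\frac{\eta_0^k}{k!},$$
$$Q=\Omega(\eta_1-\eta_0,\dots,\eta_J-\eta_0)-\Omega(-\eta_0,\dots,-\eta_0).$$
Both $\mathbf H$ and $\mathbf H^{-1}$ have norm at most $2\Lambda$. Starting from $\theta^{(0)}=\mathbf 0$, let
$$\chi^{(l)}=(e^f+w)Q+w\,\mathbf y^\top\theta^{(l)},\qquad\theta^{(l+1)}=\mathbf H^{-1}\{\xi_v-\langle\mathbf y,\chi^{(l)}\rangle_E\}, \tag{11}$$
and set $\theta_v=\theta^{(J+1)}$. These are polynomials in $\xi$ of bounded degree. They involve only the folds in the subtree of $v$.

Let $\mathrm P^\otimes$ be the law under which the $\xi_v$ are independent and keep their marginal laws. Let $\nabla^k$ denote the tensor of $k$th derivatives with respect to $\xi$. Say that a polynomial field $\chi$ has *order* $m$ if, under $\mathrm P^\otimes$ and for every fold $E'$,
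$$\sigma^k\nabla^k\chi(u)\prec\varepsilon^{\max(m,k)}\quad(k\ge0),\qquad\sigma^k\|\nabla^k\chi\|_{E',*}\prec\sigma\varepsilon^{\max(m,k)-1}\quad(k\ge1).$$
A field of order $m$ also has every smaller order. Sums and multiplication by $e^f$ preserve the order.

Orders add under products. To see this, use Leibniz's rule and the inequality $\max(m,k)+\max(m',k')\ge\max(m+m',k+k')$. For the second bound, apply Lemma A.3 to each term, taking for $\mathbf F$ a factor that carries at least one derivative.

Let $\mathcal F$ be generated by the noise in the subtree of $v0$. Call a function $h$ *admissible* if it is $\mathcal F$-measurable, $\|h\|_E\prec1$ and $h(u)\prec\sqrt{\bar s}$.

**Lemma B.1.** *Under $\mathrm P^\otimes$, each $\eta_v$ has order $1$, and $\mathbf c^\top\theta_v\prec\sigma$ for deterministic unit vectors $\mathbf c$. For $l\le J+1$, the field $\chi^{(l)}$ has order $2$, and $\langle h,\chi^{(l)}\rangle_E\prec\sigma\varepsilon$ for admissible $h$.*

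*Proof.* The leaves are trivial. Assume the claim for the children of $v$. Then $w$ has order $1$ and $Q$ has order $2$. Telescoping each product in $Q$ gives
$$Q=\sum_{i=1}^J\eta_iq_i,\qquad q_i=\sum_{k=\max(i,2)}^J\frac{(-\eta_0)^{k-i}}{k!}\prod_{1\le j<i}(\eta_j-\eta_0)\prec\varepsilon .$$
For admissible $h$, the vector $\mathbf c_i=\langle h(e^f+w)q_i,\mathbf y\rangle_E$ is independent of $\theta_{vi}$, and $\mathbf c_i\prec\varepsilon$ by Lemma A.3. Conditioning on $\mathbf c_i$ in the $i$th term gives
$$\langle h,(e^f+w)Q\rangle_E=\sum_i\mathbf c_i^\top\theta_{vi}\prec\sigma\varepsilon. \tag{12}$$

We now show by induction on $l$ that $\mathbf y^\top\theta^{(l)}$ has order $1$, and that $\mathbf c^\top\theta^{(l)}\prec\sigma$ for every $\mathcal F$-measurable $\mathbf c\prec1$. This is clear for $l=0$. Suppose it holds for $l$. Then $\chi^{(l)}$ has order $2$. The vector $\langle hw,\mathbf y\rangle_E$ is $\mathcal F$-measurable and $\prec\varepsilon$, so together with (12) we get $\langle h,\chi^{(l)}\rangle_E\prec\sigma\varepsilon$. Next,
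$$\mathbf c^\top\theta^{(l+1)}=(\mathbf H^{-1}\mathbf c)^\top\xi_v-\langle\mathbf y^\top\mathbf H^{-1}\mathbf c,\chi^{(l)}\rangle_E. \tag{13}$$
This is $\prec\sigma$, because $\xi_v$ is independent of $\mathcal F$ and $\mathbf y^\top\mathbf H^{-1}\mathbf c$ is admissible. In particular, $\mathbf y(u)^\top\theta^{(l+1)}\prec\varepsilon$.

For $k\ge1$, view $\sigma^k\nabla^k\theta^{(l+1)}$ as an $s\times N^k$ matrix. By (11), its spectral norm is at most
$$2\Lambda\sigma^k\{\mathbf 1(k=1)+2\|\nabla^k\chi^{(l)}\|_{E,*}\}\prec\sigma\varepsilon^{k-1}.$$
Since $\|\mathbf y(u)\|\le C\sqrt{\bar s}$ and $\|\mathbf y\|_{E',*}\le2$, the field $\mathbf y^\top\theta^{(l+1)}$ has order $1$. ∎

### B.2. Dependence between the folds

The exponent $\kappa^*$ arises in this step.

**Lemma B.2.** *Let $Z$ be a polynomial in $\xi$ of bounded degree. Suppose that $\sigma^k\nabla^kZ\prec\sigma\varepsilon^{\max(2,k)-1}$ under $\mathrm P^\otimes$ for all $k\ge0$. Then $Z\prec\sigma\varepsilon+c_\times\varepsilon^2$ under the true law.*

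*Proof. Step 1: cumulant tensors.* The vector $\xi$ is the centred sum, over the points of $\mathbf X$, of
$$\mathbf a(u)=\big(\mathbf 1_{E_v}(u)\,\mathbf y(u)/(\bar\rho|E_v|)\big)_v .$$
By Lemma A.1, $\|\mathbf a(u)\|\le C\sigma\varepsilon\le\sigma$ and $\bar\rho\int_D\mathbf a\mathbf a^\top\preceq C\sigma^2\mathbf I$. For $l\ge2$, formula (2) shows that the $l$th cumulant tensor of $\xi$ is
$$\mathsf K_l=\sum_\pi\int\bigotimes_{i=1}^l\mathbf a(u_{\pi(i)})\,\gamma_{|\pi|}(\mathbf u)\,\mathrm d\mathbf u .$$

Split $\{1,\dots,l\}$ into two non-empty sets $I$ and $I'$. Let $T$ be a unit tensor indexed by $I$, and let $T\mathbf a(u)$ denote its contraction with $\mathbf a(u)$ in one index. Bound the other $|I|-1$ factors by $\sigma$ and integrate out the other variables. This gives
$$\int\Big\langle T,\bigotimes_{i\in I}\mathbf a(u_{\pi(i)})\Big\rangle^2|\gamma_{|\pi|}|\le C\Lambda\sigma^{2|I|-2}\,\bar\rho\int_D\|T\mathbf a(u)\|^2\,\mathrm du\le C\Lambda\sigma^{2|I|}.$$
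The same holds for $I'$. By Cauchy–Schwarz, $\mathsf K_l$ has norm at most $C\Lambda\sigma^l$ as an operator from tensors indexed by $I$ to tensors indexed by $I'$.

Let $\mathsf K_l^\times$ be $\mathsf K_l$ minus the cumulant tensor under $\mathrm P^\otimes$. It is given by the same integrals, restricted to tuples that meet at least two folds. Such tuples have $\bar\rho^{1/d}\operatorname{diam}\ge(\mu t^7/\bar s)^{1/d}$. By (C.4), the operator bound for $\mathsf K_l^\times$ becomes $Cc_\times\sigma^l$. When $|I|=1$ the operator has rank at most $N$, so the Euclidean norm satisfies
$$\|\mathsf K_l^\times\|\le C\sqrt{\bar s}\,c_\times\sigma^l. \tag{14}$$

*Step 2: expected derivatives.* Let $M(\mathbf b)=\mathbb Ee^{\mathbf b^\top\xi}$, read as a formal power series, and let $M^\otimes$ be its analogue under $\mathrm P^\otimes$. Then $M=M^\otimes\exp\sum_{l\ge2}\langle\mathsf K_l^\times,\mathbf b^{\otimes l}\rangle/l!$. Comparing coefficients shows that every polynomial $F$ satisfies
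$$\mathbb EF=\sum_{j\ge0}\frac1{j!}\,\mathbb E^\otimes\mathcal D^jF,\qquad\mathcal D=\sum_{l\ge2}\frac{\langle\mathsf K_l^\times,\nabla^l\rangle}{l!},$$
where the sums are finite.

Apply this to $F=\sigma^k\nabla^kZ$. The term $j=0$ is $\prec\sigma\varepsilon$. A term with $j\ge1$ contracts a derivative of $Z$ of order at least $2j$ with $j$ tensors bounded by (14). Its norm is therefore
$$\prec\sigma\varepsilon^{2j-1}(\sqrt{\bar s}\,c_\times)^j=c_\times\varepsilon^2\,(\sqrt{\bar s}\,c_\times\varepsilon^2)^{j-1}\le c_\times\varepsilon^2,$$
by (8). Hence
$$\sigma^k\,\mathbb E\nabla^kZ\prec\sigma\varepsilon+c_\times\varepsilon^2\qquad(k\ge0). \tag{15}$$

*Step 3: fluctuations.* Define the Appell tensors $\mathsf W_k$ by $e^{\mathbf b^\top\xi}/M(\mathbf b)=\sum_k\langle\mathsf W_k,\mathbf b^{\otimes k}\rangle/k!$. Multiplying by $M$ and comparing coefficients gives
$$Z=\sum_{k\ge0}\langle\mathbb E\nabla^kZ,\mathsf W_k\rangle/k! .$$
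By (15), it remains to prove that $\langle T,\mathsf W_k\rangle\prec\sigma^k$ for deterministic unit tensors $T$ and $k\ge1$.

Let $q$ be even, and arrange the indices of $q$ copies of $T$ in $q$ rows. By the diagram formula [10], $\mathbb E\langle T,\mathsf W_k\rangle^q$ is a sum over the partitions of these indices in which no block lies within a single row. Each term contracts the copies of $T$ with one cumulant tensor per block. (The formula follows by expanding $M(\sum_i\mathbf b_i)/\prod_iM(\mathbf b_i)$ in cumulants.)

Evaluate such a term row by row, starting from the scalar $1$. At each row, first contract the current tensor with the new copy of $T$ along their common indices. By Cauchy–Schwarz this does not increase the Euclidean norm. Then apply each block whose first row is the present one, as an operator from its indices in this row to its indices in later rows. Both index sets are non-empty, so by Step 1 a block of size $l$ multiplies the norm by at most $C\Lambda\sigma^l$. Each term is thus at most $(C\Lambda)^{kq}\sigma^{kq}$, as required. ∎

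Lemma B.1 shows that $Z=\langle h,\chi^{(l)}\rangle_E$ satisfies the hypothesis of Lemma B.2 when $h$ is deterministic and admissible. From now on we work under the true law. By (8) and (13), for such $h$, deterministic unit vectors $\mathbf c$ and $l\le J+1$,
$$\langle h,\chi^{(l)}\rangle_E\prec t^2\mu^{-1/2},\qquad\mathbf c^\top\theta^{(l)}\prec\sigma,\qquad\theta^{(l)}\prec\varepsilon,\qquad\eta_v(u)\prec\varepsilon. \tag{16}$$

### B.3. Convergence of the preliminary estimators

Define $\beta^v$ by $\beta^v_1=\beta_{01}+\Sigma^{-1/2}\theta_v$ and $\beta_2^v=\mathbf 0$, so that $f_{\beta^v}=f+\eta_v$. At a node other than a leaf, put $\mathbf f_v=(f+\eta_0,\dots,f+\eta_J)$ and
$$\mathbf R_v=\mathbf T_v-\langle\mathbf z,e^f(1+\eta_v)+\chi^{(J+1)}\rangle_E,$$
$$\zeta_v=e^f(1+\eta_v)+\chi^{(J+1)}-\Gamma(f+\eta_v;\mathbf f_v),\qquad\zeta_v'=\Gamma(f+\eta_v;\mathbf f_v)-\Gamma(f+\eta_v;\tilde{\mathbf f}_v).$$
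At the root, read $\Gamma_{\rm lin}$ for $\Gamma$. At a leaf, put $\mathbf R_v=\mathbf T_v-\mathbb E\mathbf T_v$ and $\zeta_v=\zeta_v'=0$. In every case the score of node $v$ at $\beta^v$, that is, minus the gradient of its unpenalized criterion, equals
$$\mathbf R_v+\langle\mathbf z,\zeta_v+\zeta_v'\rangle_E. \tag{17}$$

**Lemma B.3.** *With probability tending to one, every node satisfies*
$$\|\mathbf R_v\|_\infty\le\lambda/2,\qquad\|\beta^v-\beta_0\|_\infty\le\tau/2,\qquad\|\eta_v\|_\infty\le\sqrt\mu,$$
*and every node other than a leaf satisfies $\|\mathbf R_{v,1}\|+\|\zeta_v\|_E\le\mu^{-3}$.*

*Proof.* By Lemma A.2 and (16), each coordinate of $\mathbf R_v$ and of $\beta^v-\beta_0$ is $\prec\sigma=t\lambda$. Since $p=\mu^{O(1)}$, the first two bounds follow. The third follows from $\|\eta_v\|_\infty\le C\sqrt{\bar s}\|\theta_v\|$.

Let $\mathbf W=\langle\mathbf y,w\mathbf y^\top\rangle_E$. Lemma A.3 and (16) give $\mathbf W\prec\varepsilon$. By (11),
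$$\Sigma^{-1/2}\mathbf R_{v,1}=\mathbf H(\theta^{(J+2)}-\theta^{(J+1)})=\mathbf H(-\mathbf H^{-1}\mathbf W)^{J+1}\theta^{(1)}\prec\varepsilon^{J+2}.$$

Fix $u$. If $|\eta_v|,|\eta_0|,\dots,|\eta_J|\le t/2$ at $u$, then Lemma A.4(c) gives
$$\begin{aligned}\Gamma(f+\eta_v;\mathbf f_v)&=e^{f+\eta_0}\Big\{\sum_{k=0}^J\frac{(-\eta_0)^k}{k!}+\eta_v+Q\Big\}\\&=e^f+(e^f+w)(\eta_v+Q)+O(\Lambda|\eta_0|^{J+1}),\end{aligned}$$
so $\zeta_v(u)=O(\Lambda|\eta_0|^{J+1})$. By (16) and $\varepsilon\le t^3$, the complementary event has probability smaller than any power of $1/\mu$. Also $\zeta_v(u)\prec1$. Hence $\zeta_v(u)\prec\varepsilon^{J+1}$. The last claim follows from $\varepsilon^J\le\mu^{-6}$ and $\|\Sigma\|\le K^2s$. ∎

**Lemma B.4.** *On the event of Lemma B.3, all the problems (5) have minimizers, and $|\!|\!|\tilde\beta^v-\beta^v|\!|\!|\le\mu^{-2}$ for every child $v$ of the root.*

*Proof.* Fix $v\ne o$. Let $\mathcal I$ consist of the indices $j\le s$ that are penalized in (5) and the indices $j>s$ that are not. Moving from $\beta^v$ to $\beta^v+\Delta$ increases the penalty by at least $\lambda\|\Delta_2\|_1-\lambda\sqrt{|\mathcal I|}\,\|\Delta\|$.

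Suppose this move does not increase the objective. Lemma A.4(a), together with (17), (9) and (C.7), gives
$$\frac{\|\mathbf z^\top\Delta\|_E^2}{4\Lambda}+\frac\lambda2\|\Delta_2\|_1\le\varpi\,|\!|\!|\Delta|\!|\!|,\qquad\varpi=C\big\{\lambda\sqrt{|\mathcal I|}+\|\mathbf R_{v,1}\|+\|\zeta_v+\zeta_v'\|_E\big\}. \tag{18}$$
Assume that $\varpi=O(\lambda\sqrt{\bar s})$. Then (18) and (C.7) give $\|\Delta\|_1\le C\sqrt{\bar s}\,|\!|\!|\Delta|\!|\!|$. By (9),
$$|\!|\!|\Delta|\!|\!|\le\|\mathbf z^\top\Delta\|_E+C\sqrt t\,|\!|\!|\Delta|\!|\!|,$$
so $|\!|\!|\Delta|\!|\!|\le2\|\mathbf z^\top\Delta\|_E$. Now (18) gives $|\!|\!|\Delta|\!|\!|\le16\Lambda\varpi$. The sublevel set is therefore compact. A minimizer exists, and every minimizer obeys this bound.

Let $r_k$ be the maximum of $|\!|\!|\tilde\beta^v-\beta^v|\!|\!|$ over the nodes at height $k$. At a leaf $\varpi\le C\lambda\sqrt{\bar s}$, so $r_0\le C\Lambda\lambda\sqrt{\bar s}\le C\Lambda t^2$.

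Consider a node at height $k+1$. For $j\le s$ we have $|\beta_j^{v0}|\ge\tau/t-\tau/2\ge2\tau$, and for $j>s$ we have $\beta_j^{v0}=0$. Each $j\in\mathcal I$ thus satisfies $|\tilde\beta_j^{v0}-\beta_j^{v0}|\ge\tau$. Hence $\lambda\sqrt{|\mathcal I|}\le C(\lambda/\tau)r_k=Ctr_k$. Lemma A.4(b) and (9) give $\|\zeta_v'\|_E\le C\Lambda tr_k$. Therefore
$$\varpi\le C(\Lambda tr_k+\mu^{-3}).$$
Since $\Lambda^2t\to0$, the requirement $\varpi=O(\lambda\sqrt{\bar s})$ holds by induction, and $r_{k+1}\le C\Lambda(\Lambda tr_k+\mu^{-3})$. It follows that $r_{J-1}\le\mu^{o(1)}(t^{J+1}+\mu^{-3})\le\mu^{-2}$. ∎

### B.4. Sparsity and asymptotic normality

*The weights (7).* By Lemmas B.3 and B.4, $\|\tilde\beta^{o0}-\beta_0\|_\infty\le\tau$ with probability tending to one. Then $b_n\ge\lambda$ and $a_n\le\lambda(2t)^\nu$. Consequently $e^{2L}a_n\sqrt{s\mu}\le\mu^{1/2+o(1)}t^{\nu+2}\to0$, which is (C.8).

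*Sparsity.* Let $E=E_o$. The following bounds hold with probability tending to one. Lemmas A.4(b), B.3 and B.4 give $\|\zeta_o'\|_E\le C\Lambda\mu^{-3/2}$. By (17),
$$\|\mathbf V_1(\beta^o)\|\le\mu^{-1},\qquad\|\mathbf V_2(\beta^o)\|_\infty\le\lambda/2+\mu^{-1}.$$
The matrix of the score (6) is $\mathbf M=\langle\mathbf z,G'(f_{\tilde\beta^{o0}})\mathbf z^\top\rangle_E$. Thus $\mathbf M_{11}\succeq\Sigma/(2\Lambda)$ and $c_M\le C\Lambda$. Under (C.8), Lemma A.5 applies with $\beta^*=\beta^o$. Both estimators exist and satisfy $\hat\beta_2=\mathbf 0$. Since $\mathbf A_{11}\preceq\Lambda\mu\Sigma$, it also gives
$$\|\mathbf A_{11}^{1/2}(\hat\beta_1-\beta_1^o)\|\le C\Lambda^{3/2}\sqrt\mu\,(\mu^{-1}+a_n\sqrt s)=o_{\rm P}(1). \tag{19}$$
By (C.2) and Lemma B.3, $\|\hat\beta-\beta_0\|_\infty\le\tau$ with probability tending to one. With (C.7), this proves (ii).

*Linear expansion.* Scale $\phi$ so that $\psi=\phi^\top\mathbf z_1=\mathbf c^\top\mathbf y$ with $\|\mathbf c\|=1$. Then $\phi^\top\mathbf A_{11}\phi\ge\mu/\Lambda$. Put
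$$\mathbf H_D=\langle\mathbf y,e^f\mathbf y^\top\rangle_D,\qquad h=\mathbf y^\top\mathbf H^{-1}\mathbf H_D\mathbf c,\qquad\psi'=(|D|/|E|)\mathbf 1_Eh .$$
By (13) at the root,
$$\phi^\top\mathbf A_{11}(\beta_1^o-\beta_{01})=\mu\,\mathbf c^\top\mathbf H_D\theta_o=\sum_{u\in\mathbf X\cap D}\psi'(u)-\int_D\psi'\rho-\mu\langle h,\chi^{(J)}\rangle_E .$$
The last term is $\prec t^2\sqrt\mu$ by (16).

Lemma A.1 gives $|D|^{-1}\int_{D\setminus E}\mathbf y\mathbf y^\top=O(t)$, and hence $\mathbf H_D-\mathbf H=O(\Lambda t)$. So $\|\psi'-\psi\|_D\prec\sqrt t$ and $\|\psi'-\psi\|_\infty\prec\sqrt{\bar s}$. Applying Lemma A.2 to $\psi'-\psi$ gives, uniformly in $\phi$,
$$\frac{\phi^\top\mathbf A_{11}(\beta_1^o-\beta_{01})-\phi^\top\mathbf U_1}{(\phi^\top\mathbf A_{11}\phi)^{1/2}}\prec\sqrt t. \tag{20}$$
Together with (19), this is the expansion in (iii).

*Normal limit.* If $\phi^\top\mathbf A_{11}\phi=O(\sigma_\phi^2)$, Lemma A.2 bounds the $l$th cumulant of $\phi^\top\mathbf U_1/\sigma_\phi$ by $\mu^{o(1)}(\bar s/\mu)^{l/2-1}$. This tends to zero for $l\ge3$, and the method of moments gives the normal limit.

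*Rate.* Apply (20) to the columns of $\mathbf A_{11}^{-1/2}$ and sum the second moments. With (19), this gives
$$\mathbf A_{11}^{1/2}(\hat\beta_1-\beta_{01})=\mathbf A_{11}^{-1/2}\mathbf U_1+o_{\rm P}(\sqrt s).$$
Conditions (C.1) and (C.3) give $\mathbb E\|\mathbf U_1\|^2=O(s\mu)$, so (C.2) yields (i). ∎

## Appendix C. Proof of Theorem 4.2

The proof quantifies Bartlett's observation [1] that a single pattern need not distinguish clustering from heterogeneity.

*The design.* Let $s=4^{dn}$ and $m=s^{(1-\kappa)/\kappa}$. Divide a cube $D$ of volume $sm$ into $s$ cubes $C_i$ of volume $m$. Index them by $i=(i',i'')\in\{0,1\}^{dn}\times\{0,1\}^{dn}$. For $j$ in the same index set, let $z_j=(-1)^{i\cdot j}$ on $C_i$. These covariates form an orthonormal basis, for $\langle\cdot,\cdot\rangle_D$, of the functions that are constant on each cube. The index $j=0$ gives the intercept. The function equal to $w_i=(-1)^{i'\cdot i''}$ on $C_i$ has all its coefficients equal to $\pm s^{-1/2}$.

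*The laws.* Let $P_x$ be the Poisson law with intensity $e^{1+w_i}(1+x_i)$ on $C_i$. Put $q=m^{-\alpha/d}/2$, and take $x_i=Y_i/m-q\ge-1/2$, where the $Y_i$ are independent Poisson variables with mean $qm$. The mixture $P_*=\mathbb EP_x$ is a Cox law with intensity $e^{1+w_i}$ on $C_i$.

The factorial cumulant densities of a Cox process are the cumulants of its driving field. For $k\ge2$, those of $P_*$ equal $e^{k(1+w_i)}qm^{1-k}$ on $C_i^k$ and vanish elsewhere. The integral in (C.4) is thus at most $e^{2k}q$, and it is zero for $r>Cm^{1/d}$. So $P_*$ satisfies (C.4).

*The intercepts.* Since $\kappa>\kappa^*$, we have $(q/m)\sqrt{sm}\to\infty$, and in particular $qsm\to\infty$. The variables $x_i$ are centred, with $\mathbb Ex_i^2=q/m$ and $\mathbb Ex_i^4=(3q^2m^2+qm)/m^4$. Chebyshev's inequality gives
$$s^{-1}\sum_ix_i=o_{\rm P}(q/m),\qquad s^{-1}\sum_ix_i^2=(q/m)\{1+o_{\rm P}(1)\}.$$
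Also $\max_ix_i\le1$ outside an event of probability at most $se^{-cm}$. On $[-1/2,1]$ we have $\log(1+x)\le x-x^2/4$. Hence, with probability tending to one,
$$\iota(P_x)-\iota(P_*)=s^{-1}\sum_i\log(1+x_i)\le-\frac q{5m}. \tag{21}$$

*The signal strength.* The variables $y_i=\log\{1+\min(x_i,1)\}$ are independent and identically distributed. They are bounded by $1$ and have second moment $O(1/m)$. For $j\ne0$, the sum $\sum_i(-1)^{i\cdot j}y_i$ is centred. By Bernstein's inequality, it exceeds $\sqrt s/2$ in absolute value with probability at most $2e^{-c\min(m,\sqrt s)}$. The intercept of $P_x$ tends to $1$ in probability. So, with probability tending to one, all coefficients of $P_x$ are at least $s^{-1/2}/2$ in absolute value.

*Conclusion.* Let $\mathcal G$ be the set of $x$ for which this last property, the bound $\max_ix_i\le1$ and (21) all hold. Put $\mathcal P_n=\{P_*\}\cup\{P_x:x\in\mathcal G\}$. These laws have uniformly bounded log-intensities and $sm\le\mu\le Csm$. They satisfy (C.1)–(C.7) for large $n$.

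Given $\hat\iota$, let $\mathcal A=\{\hat\iota>\iota(P_*)-q/(10m)\}$. If $P_*(\mathcal A)\le1/2$, the error under $P_*$ is at least $q/(10m)$ with probability at least $1/2$. Otherwise, since $P_*=\mathbb EP_x$, some $x\in\mathcal G$ has $P_x(\mathcal A)\ge1/2-o(1)$. By (21), the error under that law is at least $q/(10m)$ on $\mathcal A$. Finally, $q/m\asymp(s/\mu)^{1+\alpha/d}$. ∎

*Failure of the original AL estimator.* Take the same design with any $\kappa\in(1/2,1)$, the Poisson law $P_0$, and weights with $a_n\sqrt{s\mu}\to0$. Let $N_i$, $m_i$ and $\hat m_i$ be the observed, expected and fitted counts in $C_i$. Parseval's identity and the optimality conditions give
$$s\sum_i(N_i-\hat m_i)^2=\|\mathbf U(\hat\beta)\|^2\le\mu^2a_n^2s=o(\mu).$$
Also $\max_i|N_i/m_i-1|=o_{\rm P}(1)$. For $\phi=(1,0,\dots,0)^\top$, expanding the logarithm gives
$$\phi^\top\mathbf A(\hat\beta-\beta_0)=\sum_im_i\log\frac{\hat m_i}{m_i}=\phi^\top\mathbf U-\frac s2\{1+o_{\rm P}(1)\}+o_{\rm P}(\sqrt\mu).$$
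Since $\sigma_\phi^2=\mu=o(s^2)$, property (iii) fails.

## Appendix D. Proof of Proposition 4.3

Write $|h|^2=\mu^{-1}\int_Dh^2\rho$ and $\hat h=\mathbf z^\top(\hat\beta-\beta_0)$. By (C.1) and (C.3), $\|\mathbf U_1\|=O_{\rm P}(\sqrt{s\mu})$ and $\|\mathbf U\|=O_{\rm P}(\sqrt{p\mu})$. By (C.2), any $h=\mathbf z_1^\top\Delta_1$ satisfies $\|\Delta_1\|\le C|h|$ and $\|h\|_\infty\le C\sqrt s\,|h|$.

*Adaptive lasso.* First restrict the objective to $\beta_2=\mathbf 0$. On the ellipsoid $|h|=r$, with $r=R\sqrt{s/\mu}$ and $R$ fixed, we have $\|h\|_\infty\to0$. There the objective exceeds its value at $\beta_0$ by at most
$$C(\|\mathbf U_1\|/\mu+a_n\sqrt s)\,r-r^2/4 .$$
For large $R$ this is negative with probability arbitrarily close to one. By concavity, the restricted maximizer $\hat\beta$ exists with probability tending to one, with $|\hat h|=O_{\rm P}(\sqrt{s/\mu})$ and $\|\hat h\|_\infty=o_{\rm P}(1)$. Then
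$$\|\mathbf U_2(\hat\beta)\|_\infty/\mu\le\|\mathbf U\|/\mu+C|\hat h|=O_{\rm P}(\sqrt{p/\mu}),$$
which is below $b_n$ with probability tending to one. As in Lemma A.5, $\hat\beta$ is then the unique global maximizer. Finally, $\|\mathbf U_1(\hat\beta)\|\le\mu a_n\sqrt s$, so
$$\begin{aligned}\|\mathbf A_{11}(\hat\beta_1-\beta_{01})-\mathbf U_1\|&\le\mu a_n\sqrt s+\Big\|\int_D\mathbf z_1\,\omega(\hat h)\,\rho\Big\|\\&=o_{\rm P}(\sqrt\mu)+O_{\rm P}(s^{3/2})=o_{\rm P}(\sqrt\mu).\end{aligned}$$

*Dantzig selector.* Here $\mathbf M=\mathbf A(\tilde\beta)/\mu$, so $c_M=O_{\rm P}(1)$. We have
$$\mu\mathbf V(\beta_0)=\mathbf U+\int_D\mathbf z\,(1-e^{\tilde h}+\tilde he^{\tilde h})\,\rho .$$
The coordinates of the integral are uniformly $O_{\rm P}(\mu|\tilde h|^2)=o_{\rm P}(\sqrt{\mu/s})$. Lemma A.5 therefore applies with $\beta^*=\beta_0$, with probability tending to one. It gives $\hat\beta_2=\mathbf 0$ and
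$$\mathbf A_{11}(\tilde\beta)(\hat\beta_1-\beta_{01})=\mathbf U_1+o_{\rm P}(\sqrt\mu).$$
Since $\mathbf A_{11}(\tilde\beta)\succeq\mathbf A_{11}/2$ with probability tending to one, it follows that $|\hat h|=O_{\rm P}(\sqrt{s/\mu})$. Finally,
$$\|\{\mathbf A_{11}(\tilde\beta)-\mathbf A_{11}\}(\hat\beta_1-\beta_{01})\|\le C\sqrt s\,\mu\,(|\tilde h|^2+|\hat h|^2)=o_{\rm P}(\sqrt\mu).\qquad∎$$
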